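# All-or-nothing memory in random finite-state environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** An organism that sees its environment directly can often act nearly optimally with a bounded number of internal states. We show that this economy can be lost entirely when the state of the environment must be remembered. We study a hidden $N$-state environment with uniformly random transitions, each announced by one of $a$ signals. Signal probabilities, which are bounded below, and bounded penalties are drawn independently from state to state. Let $\nu$ be the positive root of $\nu=1-e^{-a\nu}$. With high probability, a memory with $(\nu+\epsilon)N$ states eventually tracks the environment exactly. In contrast, every deterministic, time-invariant memory with $(\nu-\epsilon)N$ states has a long-run advantage of at most $N^{-\delta}$ over having no memory. If the signal probabilities depend only moderately on the hidden state, in an explicit sense, the same threshold holds for all memories, including randomized and time-varying ones designed with full knowledge of the environment. Without that condition, such memories still need more than $N/\log N$ states.

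---

An animal that watches a predator can afford coarse categories. Two predators that call for the same escape can share one percept. An animal that follows a predator by sound, after it has gone behind cover, has a harder problem. Two situations that call for the same action now may lead to different situations a moment later, and a distinction once discarded may not be recoverable.

Marzen and DeDeo [1, 2] studied the first problem in large random environments. They found a low-fidelity regime in which the cost of perception stays bounded as the number of environmental states grows, because harmless synonyms accumulate. They argued that evolution leaves organisms poised at the edge of this regime. Their motivating question was how memory scales with environmental complexity, but their encoder is handed the current state at every step.

Here we take up that question for an organism that must carry its representation forward in time. We keep the random penalties and add random dynamics. One might expect a smooth tradeoff, in which half of the states needed for exact tracking buy a fair share of the benefit. We prove that, under the conditions of Theorem 1, even 99% of those states buy asymptotically nothing. There is a blind regime and a lossless regime, with a sharp threshold between them.

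## I. Recursive Compression

The environment has states $[N]=\{1,\dots,N\}$ and a fixed alphabet $\Sigma$ of $a\ge2$ signals. For each state $x$ and signal $s$, the successor $xs$ is drawn independently and uniformly from $[N]$.

Independently of the transitions, the states receive i.i.d. *marks*. The mark of $x$ has two parts:

- a signal distribution $p_x$, with $p_0\le p_x(s)\le\rho$ for fixed constants $p_0>0$ and $\rho<1$;
- penalties $d(x,y)\in[0,1]$ for actions $y$ in a set $\mathcal Y$, where $|\mathcal Y|\le N$.

Dependence within a mark is arbitrary, and the law of the marks may depend on $N$. When $\mathcal Y=[N]$, we also allow the diagonal penalties $d(x,x)$ to be reset to zero afterwards, as in Ref. [1].

In state $X_t$ the environment emits $S_t\sim p_{X_t}$ and moves to $X_{t+1}=X_tS_t$. This is a random unifilar hidden Markov model. Predicting its next signal is the special case $\mathcal Y=\Sigma$, $d(x,y)=1-p_x(y)$.

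A *memory* with $k$ states updates by
$$M_{t+1}\sim Q_t(\,\cdot\mid M_t,S_t),\qquad M_t\in[k],$$
and chooses an action $Y_t$ from $M_t$. Both rules may be randomized, may vary with $t$, and may depend on all of the transitions and marks. The joint law of $(X_0,M_0)$ is arbitrary. We call the memory *hard-wired* if its update is one deterministic function of $(M_t,S_t)$, the same at all times.

For a given environment, the distortion and the probability of identifying the state are
$$D_t=\mathbb E\,d(X_t,Y_t),\qquad G_t=\max_{\hat x:[k]\to[N]}\Pr\big(\hat x(M_t)=X_t\big).$$
We compare $D_t$ with two averages over the law of a mark,
$$D_{\rm blind}=\min_y\mathbb E\,d(x,y),\qquad D_{\rm best}=\mathbb E\min_y d(x,y).$$
If the diagonal is reset, $D_{\rm blind}$ is computed before the reset and $D_{\rm best}=0$. "With high probability" (whp) refers to the draw of the environment as $N\to\infty$.

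Predictive rate-distortion theory [3] compresses a whole past at once, and does not require that the compressed state can be updated. That requirement has been studied for particular models, such as those with two hidden states [4]. For large models, there are upper and lower bounds for predictors that keep a window of recent signals [5], and such predictors have been found to perform poorly on random unifilar machines [6]. The closest result to ours concerns lossless compression. The smallest automaton exactly equivalent to a random $N$-state automaton has $(\nu+o(1))N$ states [7], where
$$\nu=1-e^{-a\nu},\qquad \nu>0.$$
For two signals, $\nu\approx0.797$. We show that the same number governs any non-vanishing advantage over blind action.

## II. The Blind Regime

Call the signals *moderate* if there are a fixed positive distribution $r$ on $\Sigma$ and a constant $\chi$ such that, for every possible mark,
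$$\sum_s\frac{p_x(s)^2}{r(s)}\le\chi,\qquad \sum_s\frac{r(s)^2}{p_x(s)}\le\chi,\qquad \rho\,\chi^{20}<1. \tag{1}$$
This holds whenever the signal distribution is the same in all states. It holds for two signals whose probabilities range over $[0.42,0.58]$. It also holds when all probabilities are within a factor $C$ of uniform and $a>C^{21}$.

**Theorem 1.** *Fix $\epsilon\in(0,\nu)$. There is $\delta>0$ such that, whp,*
$$D_t\ge D_{\rm blind}-N^{-\delta}\quad\text{and}\quad G_t\le N^{-\delta}\qquad\text{for all }t\ge N^{1/10},$$
*simultaneously for all initial conditions and all memories of the following kinds:*

*(a) any memory with $k\le(\nu-\epsilon)N$, if the signals are moderate;*

*(b) any hard-wired memory with $k\le(\nu-\epsilon)N$;*

*(c) any memory with $k\le N/\log N$.*

Parts (b) and (c) do not require (1). The proof is in the Supplementary Information.

Part (a) limits only what the organism carries from one moment to the next. Its rules may contain a complete description of the environment and may change at every step, so no count of possible designs gives the bound. In other problems, clocks and randomization greatly increase the power of a finite memory [8].

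The mechanism is that synonyms cannot be maintained. Two candidate states that follow the same signals without merging soon spread over nearly $N^2$ possible pairs. The short lists of candidates that a memory can hold contain far fewer pairs. The memory must therefore drop one candidate, and sometimes it drops the true one. Below $\nu N$ states such losses recur, and recovery is much slower than loss.

For uniform signals and random binary labels, part (a) is an average-case width bound for branching programs. Consider any program of width $(\nu-\epsilon)N$ that reads a word of length $t\ge N^{1/10}$ once, in order. It agrees with the random automaton on at most a fraction $\frac12+N^{-\delta}$ of the words.

## III. The Lossless Regime

The matching upper bound follows from known facts about random automata.

**Proposition 2.** *Whp there is a hard-wired memory with $(\nu+o(1))N$ states such that, from any initial condition, $M_t=X_t$ for all large $t$ almost surely. Its long-run distortion is the least possible for any memory.*

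*Proof.* Whp the set of states reachable from state 1 has $(\nu+o(1))N$ elements [9]. Whp there is also a synchronizing word, which sends all $N$ states to a single state [10]. Use the reachable set as the memory, with $M_{t+1}=M_tS_t$, and choose an action that minimizes $d(M_t,\cdot)$. Since $p_x(s)\ge p_0$, the synchronizing word eventually occurs. From then on $M_t=X_t$. ∎

The same argument shows that an encoder with access to the whole past can eventually compute the best action. For a fixed action set, it needs to transmit only $\log_2|\mathcal Y|$ bits. By Theorem 1(c), a recursive memory needs $\log_2N-O(\log\log N)$ bits to gain any fixed advantage. The rate-distortion function therefore underestimates the required memory by an unbounded factor.

## IV. Evolution without Intermediate Forms

Following Ref. [1], we let fitness decrease with a weighted sum of error and resources. We measure resources by the size of the memory, so the cost is
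$$D+\beta^{-1}\log k,$$
where $D$ is the limit superior of the time averages of $D_t$.

**Corollary 3.** *Consider hard-wired memories, or all memories if the signals are moderate. Fix $\epsilon\in(0,\nu)$ and let $0<\beta\le N^{o(1)}$. Whp:*

1. *Every memory with $2\le k\le(\nu-\epsilon)N$ costs more than the best constant action.*
2. *If $\beta(D_{\rm blind}-D_{\rm best})\le(1-\epsilon)\log N$, so does every memory with $k\ge2$.*
3. *If $\beta(D_{\rm blind}-D_{\rm best})\ge(1+\epsilon)\log N$, every memory with $|k/N-\nu|>\epsilon$ costs more than the tracker of Proposition 2.*

*Proof.* Let $\psi$ be a $[0,1]$-valued function of the mark. Apply Theorem 1(c) with a single action, first with penalty $\psi$ and then with penalty $1-\psi$. This shows that the long-run mean of $\psi$ is within $N^{-\delta}$ of its ensemble mean. Hence a constant action achieves $D\le D_{\rm blind}+N^{-\delta}$, and the tracker's distortion is within $N^{-\delta}$ of $D_{\rm best}$.

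The first claim now follows from Theorem 1, because $\beta^{-1}\log2>2N^{-\delta}$. For the other two, note that no memory has lower distortion than the tracker, and that $k>(\nu-\epsilon)N$ implies $\log k\ge\log N-O(1)$. ∎

In these environments, rising complexity does not leave memory poised at an intermediate accuracy. At fixed $\beta$, it makes memory unprofitable altogether. When tracking is profitable, it is separated from memorylessness by a fitness valley that spans almost every intermediate size.

## V. Discussion

Random penalties contain enough coincidences to make coarse perception cheap. Random dynamics do not contain enough to make coarse memory useful, because the categories must also stay consistent under the transitions. Where an organism does profit from a small recursive model of a large world, some assumption of our ensemble must fail. The dynamics may be modular, the penalties may be correlated with recent signals, or the organism may often see the state directly.

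We have not determined the sharp threshold for randomized or time-varying memories when (1) fails. There, our results place it between $N/\log N$ and $(\nu+o(1))N$. Our cost is the number of memory states rather than their entropy, and our organisms do not steer the environment.

## Supplementary Information

Logarithms are natural and $N$ is large. Constants may depend on the fixed parameters, and "polylog" denotes a quantity bounded by a fixed power of $\log N$. We write $\binom n{\le m}=\sum_{i\le m}\binom ni$.

The transition graph has an edge $(x,s)$ from $x$ to $xs$. For a word $w$, let $xw$ be the state reached from $x$, and let $p_x(w)\le\rho^{|w|}$ be the probability of emitting $w$ from $x$. Put $r(w)=\prod_i r(w_i)$, taking $r$ uniform when (1) is not assumed.

We realize a randomized memory with independent coins at each step. Fixing the coins over an interval makes the memory deterministic there. It does not alter the environment's trajectory, or the law of $(X_t,M_t)$ at the start of the interval.

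### A. States and pairs spread out

Set $T=\lceil2\log N/\log(1/\rho)\rceil$, so that $\rho^T\le N^{-2}$.

**Lemma S1.** *There is $\Lambda$, a fixed power of $\log N$, such that the following hold whp. All words have length $T$.*

*(i) $\sum_wp_x(w)\mathbf 1[xw=y]\le\Lambda/N$ for all states $x,y$.*

*(ii) $\sum_wp_x(w)\mathbf 1[xw=y,\ x'w=y']\le\Lambda/N^2$ for all $x,x'$ and all $y\ne y'$.*

*(iii) Every fibre $\{x:xw=y\}$ has at most $\Lambda$ elements.*

*(iv) Apart from at most $\Lambda$ exceptional states, every $x$ satisfies $\sum_wr(w)\mathbf 1[xw\ne x'w]\ge1/\Lambda$ for all $x'\ne x$.*

*Proof.* We bound moments by running many walks while revealing the graph, a method used in Ref. [11]. Condition on the marks.

Put $\ell=\lfloor\frac15\log_aN\rfloor$. Call a directed multigraph *thin* if it has at most two walks of each length $\le\ell$ between any two vertices. A thin graph on $n$ vertices has at most $(2n)^{\lceil T/\ell\rceil}$ walks of length $T$ from a given vertex, and $T/\ell$ is bounded.

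The transition graph is thin whp. Indeed, breadth-first search to depth $\ell$ from a given state finds two non-tree edges with probability $O(a^{4\ell}/N^2)=O(N^{-6/5})$. In a tree with one extra edge, a walk from the root is determined by its endpoint and its number of uses of that edge. Different positive numbers of uses give different lengths.

Each part of the lemma concerns the success probability $Z$ of a trial, given the graph. We compute $\mathbb EZ^J$ by running $J=\lceil C\log N\rceil$ independent trials on the same graph, where $C$ is a large constant. Each transition is revealed when it is first used.

The fixed starting states and targets count as visited from the outset. A *collision* is a newly revealed transition that lands on a visited state. Only $O(\log^2N)$ states are ever visited. So, given the earlier trials, a trial has a collision with probability at most $\mathrm{polylog}/N$, and two collisions with probability at most $\mathrm{polylog}/N^2$.

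A walker that lands on a new state must reveal its next transition. Hence, if it finishes at its target, each maximal stretch of transitions that it reveals ends in a collision.

(i) A trial is a trajectory from $x$, and it succeeds if it ends at $y$. Without a collision, it must stay within the graph revealed by earlier trials. If that graph is thin, this allows only polylog words, each of probability at most $\rho^T$. Therefore $\mathbb E[Z^J\mathbf 1_{\rm thin}]\le(\mathrm{polylog}/N)^J$.

(ii) Two walkers start at $x$ and $x'$, and both follow the word emitted by the first. On success they never occupy the same state at the same time, since $y\ne y'$. In particular, neither reveals a transition for the other during the same step.

Suppose the trial succeeds with at most one collision. Then one walker, which we call passive, reveals nothing. The other reveals at most one stretch. Specify which walker is passive, the times at which the stretch begins and ends, its initial vertex, and its final vertex. The final vertex is either an old vertex or a position on the stretch. There are polylog such specifications. Each determines the enlarged graph, apart from the names of the new vertices and the letters on the new edges.

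If this graph is thin, the passive walker has polylog possible routes. Its route determines the word, because each letter either labels an old edge or repeats the letter emitted at a specified earlier time. Thus the word lies in a set of polylog size determined by the earlier trials, which has probability at most $\mathrm{polylog}\cdot\rho^T$. Adding the probability of two collisions gives $\mathbb E[Z^J\mathbf 1_{\rm thin}]\le(\mathrm{polylog}/N^2)^J$.

(iii) Fix $w$ and $y$, and start each trial at a uniform state. Success requires a previously visited starting state or a collision. Hence $\mathbb EZ^J\le(\mathrm{polylog}/N)^J$.

In these three cases, allow an extra factor $\log N$ in the bound on $Z$. Markov's inequality then gives failure probability $(\log N)^{-J}$. This survives a union bound over the polynomially many choices of states and words.

(iv) Fix $x\ne x'$. A trial draws $w$ from $r$ and succeeds if $xw=x'w$. Two collisions occur among all $J$ trials with probability at most $\mathrm{polylog}/N^2$. Otherwise, the revealed graph consists of disjoint trees rooted at $x$ and $x'$, plus at most one edge.

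The walkers can then meet only if this edge leads from one tree into the other, and they first meet at its head. The walker that starts in that tree arrives along the unique tree path. So if all trials succeed, all $J$ words begin with the same letter. This has probability at most $(\max_sr(s))^{J-1}\le N^{-2}$.

Thus $\mathbb EZ^J\le\mathrm{polylog}/N^2$. Since $(1-1/J)^J\ge1/4$, the expected number of pairs with $Z>1-1/J$ is polylog. Markov's inequality finishes the proof. ∎

By (i), from any initial condition,
$$\Pr(X_t=x)\le\Lambda/N\qquad\text{for all }x\text{ and all }t\ge T. \tag{2}$$

### B. An advantage requires identifying the state

For a constant $\lambda\in(0,1)$, put
$$L=\lfloor\lambda\log N\rfloor,\qquad \kappa=\lambda\log(eC_0/\lambda),$$
where $C_0\ge a$ is the constant in the next lemma. Then $a^{L+1}\le N^\kappa$, and $\kappa\to0$ as $\lambda\to0$. Different applications below use different values of $\lambda$. Call $x$ *free* if the states $xw$ with $|w|\le L$ are all distinct.

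**Lemma S2.** *There is $C_0$ such that, whp, the in-degrees along every self-avoiding path of length at most $\log N$ sum to at most $C_0\log N$. For fixed $\lambda$, whp every state can be reached within $L$ steps from at most $N^\kappa$ states, and all but $N^{3\kappa}$ states are free.*

*Proof.* Fix a starting state and a word of length $n\le\log N$, and reveal the path. If it is self-avoiding, the number of other edges entering it is dominated by $\mathrm{Bin}(aN,(n+1)/N)$. The in-degree sum therefore exceeds $C_0\log N$ with probability at most $e^{n+2a(n+1)-C_0\log N}$. For large $C_0$, a union bound over starting states and words proves the first claim.

Number the edges entering each state $1,2,\dots$. A self-avoiding path is determined by its endpoint and the numbers of its edges, read backwards. The partial sums of these numbers form a subset of $[C_0\log N]$. So at most $\binom{C_0\log N}{\le L}\le N^\kappa$ such paths of length $\le L$ end at any state.

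Finally, a state fails to be free with probability at most $N^{2\kappa-1}$. Apply Markov's inequality. ∎

**Lemma S3.** *Fix $\lambda$. Whp, for every rule $y:\Sigma^L\to\mathcal Y$, at most $N^{4\kappa}$ states $x$ satisfy*
$$\sum_{|w|=L}p_x(w)\,d(xw,y(w))<D_{\rm blind}-\rho^{L/4}. \tag{3}$$

*Proof.* Condition on transitions that satisfy Lemma S2, and suppose first that the diagonal is not reset. Each depth-$L$ forward tree meets at most $N^{2\kappa}$ such trees. If more than $2N^{3\kappa}$ states satisfy (3), we can therefore choose greedily $n=a^L$ free states that satisfy (3) and have disjoint trees.

Fix a rule and any $n$ free states with disjoint trees. Condition on the marks at the interior vertices of these trees. The penalties at the leaves are then independent, with means at least $D_{\rm blind}$. Also $\sum_wp_x(w)^2\le\rho^L$. By Hoeffding's inequality, all $n$ states satisfy (3) with probability at most $\exp(-2n\rho^{-L/2})$. There are at most $N^{2n}$ choices of states and rule, so the union bound tends to zero.

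Resetting the diagonal affects (3) only for states within $L$ steps of one of the actions $y(w)$. There are at most $N^{2\kappa}$ of these. ∎

Now fix the memory's coins during the $L$ steps leading to the action $Y_t$. Each value of $M_{t-L}$ determines a rule $y$, and hence a list of at most $N^{4\kappa}$ states satisfying (3). The state $X_{t-L}$ lies in this list with probability at most $N^{4\kappa}G_{t-L}$. It follows that
$$D_t\ge D_{\rm blind}-\rho^{L/4}-N^{4\kappa}G_{t-L}.$$
We may take $\kappa$ as small as we wish. Theorem 1 therefore follows once we show, in each of its three cases, that for some $\delta_0>0$,
$$G_t\le N^{-\delta_0}\qquad\text{for all }t\ge\tfrac12N^{1/10}. \tag{4}$$

### C. Trajectories escape from sets below the threshold

**Lemma S4.** *Fix $\theta\in(0,\nu)$, and fix $\lambda$ with $3\kappa\le1/2$. There is $\gamma>0$ such that the following holds whp for every set $C$ of at most $(\nu-\theta)N$ states. If $X_0$ is uniform and $V=\#\{0\le t<L:X_t\notin C\}$, then*
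$$\Pr(V\le\gamma L)\le e^{-\gamma L}.$$

*Proof. Step 1: small sets.* Choose $\sigma\in(0,\frac12)$, and then $\omega\in(0,\sigma/3)$, so small that
$$\binom{C_0\log N}{\le2\sigma L}\le\rho^{-L/2},\qquad \binom{L}{\le4\omega L}^2\rho^{\sigma L}\le e^{-2\omega L}.$$
Let $h=\lceil1/\omega\rceil$. The expected number of $m$-element sets that span more than $(1+1/h)m$ edges is at most
$$\binom Nm2^{am}(m/N)^{(1+1/h)m}\le\big(e2^a(m/N)^{1/h}\big)^m.$$
So for some small $\eta\in(0,\nu-\theta)$, whp there is no such set with $m\le\eta N$. We claim that every set $A$ with $|A|\le\eta N$ then satisfies
$$\Pr(\text{at most }\omega L\text{ of }X_0,\dots,X_L\text{ lie outside }A)\le e^{-\omega L}. \tag{5}$$

By Hall's theorem, each edge inside $A$ can distribute $h$ tokens among its endpoints so that no state receives more than $h+1$. The tokens form a bipartite multigraph between edges and states. König's edge-colouring theorem splits it into $h+1$ matchings. Every edge inside $A$ is matched to one of its endpoints in all but one of these matchings.

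Discard the starting states that are not free, which have probability at most $N^{-1/2}$. The remaining trajectories are self-avoiding. A trajectory in the event (5) has at most $2\omega L$ steps that are not inside $A$. Hence one of the matchings leaves at most $3\omega L$ of its steps unmatched.

Label each step *tail*, *head* or *unmatched*, according to the endpoint with which it is matched. A head step cannot be followed directly by a tail step, since one state would then be matched twice. So the pattern of labels is determined by the unmatched positions and the starts of the runs of heads. There are at most $\binom L{\le4\omega L}^2$ patterns.

Fix a matching and a pattern. At a tail step, the trajectory must take the one edge matched to its current state. If there are at least $\sigma L$ tail steps, the pattern therefore has probability at most $\rho^{\sigma L}$.

Otherwise, at most $2\sigma L$ steps are not heads. Reconstruct the trajectory backwards from $X_L$. Head steps are forced, and the other steps are specified by their edge numbers as in Lemma S2. This leaves at most $N\binom{C_0\log N}{\le2\sigma L}\le N\rho^{-L/2}$ trajectories, each of probability at most $\rho^L/N$. Their total probability is again at most $\rho^{\sigma L}$. Summing over matchings and patterns proves (5).

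*Step 2: nearly closed sets.* We claim that for some $\xi>0$, whp every set $A$ with $\eta N<|A|\le(\nu-\theta)N$ has more than $\xi N$ outgoing edges. The argument is an approximate version of the count of closed surjective sets by Cai and Devroye [9].

Take $\xi<\eta/3$, and suppose that $A$ has at most $\xi N$ outgoing edges. Repeatedly delete a state that receives no edge from the current set. This creates no new outgoing edges. The size cannot fall to $m=\lfloor\eta N\rfloor$, since by Step 1 a set of that size has at least $m/2$ outgoing edges. We may therefore assume that $A$ is contained in its set of successors $A\Sigma$, with $|A\Sigma\setminus A|\le\xi N$.

For a fixed $A$, the set $A\Sigma$ is uniformly distributed given its size. So the expected number of sets with $|A|=m$, $A\subseteq A\Sigma$ and $|A\Sigma|=m+i$ is
$$\binom{m+i}{i}\Pr(|A\Sigma|=m+i).$$
We have $\mathbb E|A\Sigma|\ge N(1-e^{-am/N})\ge m+c_1N$, where $c_1>0$ is the minimum of $1-e^{-au}-u$ on $[\eta,\nu-\theta]$. For $i\le\xi N\le c_1N/2$, McDiarmid's inequality bounds the probability above by $e^{-c_1^2N/(2a)}$. For small $\xi$, the sum over $m$ and $i$ tends to zero.

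*Step 3: conclusion.* Let $A_i$ be the set of states $x$ with $xw\in C$ for all $|w|\le i$, and put $I=\lceil a/\xi\rceil$. These sets decrease, so $|A_i\setminus A_{i+1}|\le N/I$ for some $i<I$. Edges from $A_{i+1}$ land in $A_i$, so at most $\xi N$ edges leave $A_i$. Step 2 gives $|A_i|\le\eta N$.

By (5), except with probability $e^{-\omega L}$, the trajectory is outside $A_i$ more than $\omega L$ times. Selecting such times greedily gives $\lfloor\omega L/(2I)\rfloor$ stopping times that are at least $I$ apart and no later than $L-I$. From each one, the trajectory visits the complement of $C$ within $i$ steps with conditional probability at least $p_0^I$. A Chernoff bound completes the proof. ∎

We also use Theorem 1 of Bordenave, Caputo and Salez [11], which states the following. Let $P$ be obtained from an $N\times N$ stochastic matrix by permuting the entries of each row independently and uniformly, and let $H$ be the average row entropy. Assume that $\max_x\sum_yP_{xy}(\log P_{xy})^2=o(\log N)$. Assume also that the fraction of rows with an entry above $1-u$ has a limit superior that vanishes as $u\to0$. Then whp $P$ has a unique stationary law $\pi$. Moreover, for fixed $b>1$ and $t\ge b\log N/H$, we have $\max_x\|P^t(x,\cdot)-\pi\|_{\rm TV}\to0$ in probability.

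**Lemma S5.** *There is $c>0$ such that, whp, $\Pr(X_T\notin C\mid X_0=x)\ge c$ for every $x$ and every set $C$ with $|C|\le(\nu-\epsilon)N$.*

*Proof.* Condition on the marks and on which transitions out of each state share a target. Whp at most $\log N$ states have a shared target. The cited theorem then applies with $H\ge(1-o(1))\log(1/\rho)$, so the chain has mixed by time $T$.

By (2), $\pi(x)\le\Lambda/N$ for all $x$. Lemma S4 with $\theta=\epsilon$ shows that a stationary trajectory has $\Pr(V\le\gamma L)\le\Lambda e^{-\gamma L}\le\frac12$. Hence $\pi([N]\setminus C)=\mathbb EV/L\ge\gamma/2$. Take $c=\gamma/4$. ∎

### D. Arbitrary memories: proof of Theorem 1(a)

All words in this section have length $T$. Put $\Gamma=\chi^T$. By (1), $\Gamma=O(N^{1/10-2\delta_0})$ for some $\delta_0>0$. Summing one letter at a time gives
$$\sum_w\frac{p_x(w)^2}{r(w)}\le\Gamma,\qquad\sum_w\frac{r(w)^2}{p_x(w)}\le\Gamma. \tag{6}$$
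Set
$$j=\lceil N^{3/10}\rceil,\qquad\Delta=2\Lambda N^{-1/10},\qquad\zeta=\frac1{8\Lambda^4\Gamma}.$$
Let $B_t(m)$ list the $j$ most probable states given $M_t=m$, and let $\alpha_t=\Pr(X_t\in B_t(M_t))$. Then $G_t\le\alpha_t$. We compare the rates at which the true state enters and leaves the list.

Fix $t\ge T$, a value $M_t=m$, and the coins for the next $T$ updates. Let $\mu$ be the conditional law of $X_t$, and write $B=B_t(m)$. Let $mw$ be the memory state after the word $w$, and put
$$A(w)=\{x:\ xw\in B_{t+T}(mw)\}.$$
Call $x$ and $x'$ *rivals on $w$* if both lie in $A(w)$ and $xw\ne x'w$. The lists at time $t+T$ contain at most $kj^2\le Nj^2$ ordered pairs in all. By Lemma S1(ii), for every $x$ and $x'$,
$$\sum_wp_x(w)\,\mathbf 1[x,x'\text{ are rivals on }w]\le\Lambda j^2/N. \tag{7}$$

*Entering the list.* The conditional probability of entering is
$$\sum_w\sum_{x\in A(w)\setminus B}\mu(x)p_x(w).$$
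Consider first the words with $\mu(A(w)\setminus B)\le2\Lambda/j$. By (6) and Cauchy–Schwarz over pairs $(x,w)$, they contribute at most $\sqrt{2\Lambda\Gamma/j}$.

Outside $B$ we have $\mu(x)\le1/j$, so by Lemma S1(iii) each fibre has mass at most $\Lambda/j$ outside $B$. For each remaining word, every $x\in A(w)$ therefore has rivals of total mass at least $\Lambda/j$. By (7), these words contribute at most
$$\frac j\Lambda\sum_{x,x'}\mu(x)\mu(x')\,\frac{\Lambda j^2}N=\frac{j^3}N.$$
The probability of entering is thus at most $\Delta$.

*Leaving the list.* Let $x^*\in B$ maximize $\mu$. Let $B^\circ$ be $B$ with $x^*$ and the exceptional states of Lemma S1(iv) removed, and put $b=\mu(B^\circ)$. We show that the probability of leaving is at least $\zeta b-\Delta$. We may assume $b>0$.

Define a measure $\tilde\mu\le\mu$ that equals $\mu$ on $B^\circ$, equals $\min\{\mu(x^*),b\}$ at $x^*$, and vanishes elsewhere. Its total mass is at most $2b$, and $x^*$ is still a largest atom.

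Let $U(w)$ be the set of $x\in B$ that either lie outside $A(w)$ or have a rival in $B$. The rest of $B$ lies in a single fibre of $w$. If $x^*\notin U(w)$, then $U(w)$ contains every $x\in B$ with $xw\ne x^*w$. If $x^*\in U(w)$, then $\tilde\mu(B\setminus U(w))\le\Lambda\tilde\mu(x^*)\le\Lambda\tilde\mu(U(w))$. In both cases,
$$\tilde\mu(U(w))\ge\frac1{2\Lambda}\,\tilde\mu\{x:xw\ne x^*w\}.$$
Lemma S1(iv) now gives $\sum_wr(w)\tilde\mu(U(w))\ge b/(2\Lambda^2)$. By Cauchy–Schwarz and the second bound in (6),
$$\sum_w\sum_{x\in U(w)}\tilde\mu(x)p_x(w)\ge\frac{\big(b/(2\Lambda^2)\big)^2}{2b\Gamma}=\zeta b.$$
By (7), the terms in which $x$ has a rival in $B$ contribute at most $\Lambda j^3/N\le\Delta$. In all other terms $x\in B\setminus A(w)$, so the true state leaves the list. This proves the claim.

*The balance.* Average over $m$ and the coins. By (2), the mean of $b$ is at least $\alpha_t-G_t-\Lambda^2/N$. Hence
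$$\alpha_{t+T}\le\alpha_t-\zeta(\alpha_t-G_t)+3\Delta. \tag{8}$$

So far we have used only $k\le N$. Now let $C$ be the set of best guesses at time $t+T$, one for each memory state, so that $|C|\le(\nu-\epsilon)N$. A correct guess requires $X_{t+T}\in C$. It also requires that the true state was either on the list at time $t$ or has entered it. Lemma S5 and the Markov property give
$$G_{t+T}\le(1-c)\alpha_t+\Delta. \tag{9}$$

Apply (8) at time $t+T$. Then use (9), together with the bound $\alpha_{t+T}\le\alpha_t+3\Delta$ from (8). This yields
$$\alpha_{t+2T}\le(1-c\zeta)\alpha_t+6\Delta.$$
Iterating,
$$G_t\le\alpha_t\le\exp\!\Big(-c\zeta\Big(\frac t{2T}-2\Big)\Big)+\frac{6\Delta}{c\zeta}.$$
The second term is at most $\mathrm{polylog}\cdot N^{-2\delta_0}$. For $t\ge\frac12N^{1/10}$, the first is smaller than every power of $1/N$. This proves (4). ∎

### E. Arbitrary signals: proof of Theorem 1(b) and (c)

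Strong signals can resolve an ambiguity before the candidate pairs have spread out, so we need a different argument. We show that a successful small memory would give an impossibly short description of the transitions. Compression arguments of this kind are familiar in cryptography [12]. The random subgraph below is related to walks that are occasionally steered by a controller [13].

Put $\theta=\epsilon/(10a)$, and fix $\lambda$ with $4\kappa\le\theta$.

**Lemma S6.** *There is $\delta_1>0$ such that the following holds whp. Take any hard-wired memory with $k\le(\nu-\epsilon)N$, and any maps $\iota:[N]\to[k]$ and $\hat x:[k]\to[N]$. If $X_0$ is uniform and $M_0=\iota(X_0)$, then*
$$\Pr(\hat x(M_L)=X_L)\le N^{-\delta_1}.$$

*Proof.* By adding unused states, we may assume $k=\lfloor(\nu-\epsilon)N\rfloor$. Suppose that the environment satisfies Lemmas S2 and S4, but that some memory violates the bound, with $\delta_1<1/4$ to be chosen.

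Split $[k]$ into at most $2\log N$ blocks of size at most $N/\log N$. For one block $R$, the event
$$\mathcal W=\{X_0\text{ is free},\ M_L\in R,\ \hat x(M_L)=X_L\}$$
has probability at least $N^{-2\delta_1}$.

*Step 1: a sparse subgraph keeps many winning paths.* Form a random set $K$ of edges, independently at each state $x$. With probability $\theta$, keep all $a$ edges out of $x$. Otherwise keep one edge, chosen according to $p_x$.

A *node* is a pair $(x_0,u)$ with $x_0$ free and $|u|\le L$. Its state is $x_0u$, its memory state is $\iota(x_0)u$, and its children are the nodes $(x_0,us)$. Call it *open* if it can be continued to a trajectory in $\mathcal W$ using only edges of $K$. Let $q$ be the probability that it is open. When $|u|=L$, $q$ is the indicator of $\mathcal W$.

Consider a node with $|u|<L$ and state $x$. Let $q_s$ be the values at its children, and put $\bar q=\sum_sp_x(s)q_s$. Since $x_0$ is free, the choices at $x$ and in the different subtrees are independent. Thus
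$$q=(1-\theta)\bar q+\theta\Big(1-\prod_s(1-q_s)\Big).$$
The weighted AM–GM inequality and the bound $p_x(s)\le1-p_0$ give
$$\prod_s(1-q_s)\le(1-\bar q)^{1/(1-p_0)}\le(1-\bar q)^{1+p_0}\le(1-\bar q)(1-p_0\bar q).$$
Consequently,
$$q\ge\bar q\,\big(1+\theta p_0(1-\bar q)\big). \tag{10}$$

Let $C$ be the set of states of those nodes with $|u|<L$ and $\bar q\ge1-\theta p_0$. Along a trajectory, let $V_t$ count the times $i<t$ with $X_i\notin C$. Let $q^{(t)}$ be the value of $q$ at the current node, taken to be zero if $X_0$ is not free. By (10), the process $q^{(t)}(1+\theta^2p_0^2)^{V_t}$ is a supermartingale. Therefore
$$\mathbb E\big[\mathbf 1_{\mathcal W}\,(1+\theta^2p_0^2)^{V_L}\big]\le1.$$
If $|C|\le(\nu-\theta)N$, this bound and Lemma S4 would give
$$\Pr(\mathcal W)\le e^{-\gamma L}+(1+\theta^2p_0^2)^{-\gamma L}.$$
Choose $\delta_1$ so that the right side is below $N^{-2\delta_1}$. Then $|C|>(\nu-\theta)N$.

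For each $x\in C$, fix one node that witnesses its membership. This node and each of its children are open with probability at least $1-\theta$. Call the edge $(x,s)$ *recoverable* if it is not in $K$, and both the node and its $s$-child are open. The expected number of recoverable edges out of $x$ is at least
$$(1-\theta)(a-1)-2a\theta\ge a-1-3a\theta.$$
So for some choice of $K$ there is a set $F$ of exactly
$$n=\big\lceil((a-1)\nu-4a\theta)N\big\rceil$$
recoverable edges.

*Step 2: a short description of the transitions.* We record the following data.

1. The set $F$ of pairs $(x,s)$, and the targets of all edges outside $F$. There are at most $2^{aN}N^{aN-n}$ possibilities.
2. The memory's update table, after relabelling its states. Up to relabelling, the map for the first letter is an ordered forest whose roots are grouped consecutively into cycles, which gives at most $4^k2^k$ possibilities. The other letters give $k^{(a-1)k}$.
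3. The block $R$ and the restriction of $\hat x$ to it. There are $e^{O(N)}$ possibilities.

For a memory state $m$, consider the guesses $\hat x(mv)$ with $|v|\le L$ and $mv\in R$. Let $\mathcal N(m)$ be the set of states from which one of these guesses can be reached in at most $L$ steps, using edges outside $F$. The recorded data determine $\mathcal N(m)$, and Lemma S2 gives $|\mathcal N(m)|\le N^{2\kappa}$.

Take $(x,s)\in F$, and let $m$ be the memory state of the node chosen for $x$. That node and its $s$-child are open, and $K$ is disjoint from $F$. So both $x$ and $xs$ lie in $\mathcal N(m)$. The missing triples $(x,s,xs)$ therefore form an $n$-element subset of a known set of size at most $aN^{1+4\kappa}$. Recording this subset completes the description. Since $n$ is of order $N$, it has at most $N^{4\kappa n}e^{O(N)}$ possible values.

The $N^{aN}$ transition tables are equally likely. The fraction that admit such a description is at most
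$$N^{-n+(a-1)k+4a\kappa N}e^{O(N)}\le N^{-(a-1)\epsilon N+5a\theta N}e^{O(N)}\le N^{-\epsilon N/2}e^{O(N)},$$
which tends to zero. ∎

To prove part (b), let $t\ge T+L$, and let $\hat x$ be the best guess at time $t$. For each $x$, let $\iota(x)$ be the memory state that maximizes the probability of a correct guess $L$ steps after starting from $x$. Then (2) and Lemma S6 give $G_t\le\Lambda N^{-\delta_1}$, which proves (4).

To prove part (c), use Lemma S6 with $\epsilon=1/4$, and fix the coins for the last $L$ updates. Adjoining a step counter turns these updates into a hard-wired memory with $k(L+1)\le2\lambda N\le N/2$ states. Since $\nu>3/4$, the lemma applies. The preceding bound holds for every value of the coins, and averaging over them proves (4). This completes the proof of Theorem 1. ∎
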